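# ON THE ALMOST SURE CONVERGENCE OF COMPENSATED SUMS OF JUMPS

Claude

*Autonomous unpublished manuscript*

A purely discontinuous Lévy martingale $L$ is the almost sure limit, as $a\downarrow0$, of the compensated sum of its jumps larger than $a$. We ask whether this remains true for the stochastic integrals treated by Nishiyama [*Ann. Probab.* **35** (2007) 1194–1200]. For $\int H\,dL$, where $L$ has jumps bounded by 1, the relevant quantity is a Dini-type sum $D_k$ which measures the concentration of the Lévy measure near the size $2^{-k}$. If $D_k$ is unbounded, the compensated sums are almost surely unbounded for some continuous adapted $H$ arbitrarily close to 1. Under an iterated-logarithm moment condition, they are almost surely bounded for all locally bounded $H$ if and only if $D_k$ is bounded, and they converge almost surely, uniformly over $|H|\le1$, if and only if $D_k\to0$. The moment condition cannot be omitted. For quasi-left-continuous random measures, we also characterize the envelopes under which every predictable integrand has almost surely convergent sums.

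**1. Introduction.** Consider an integer-valued random measure $\mu$ with compensator $\nu$, and a predictable function $W$ such that $(W^2\wedge|W|)*\nu$ is locally integrable. The local martingale $X=W*(\mu-\nu)$ may have infinite variation, and it is then not a difference of two pathwise integrals. Nishiyama [8] had to get around this fact in order to extend the maximal inequality of [7] to infinitely many jumps. His argument splits the integral at a fixed level $a>0$. The upper part,

$$\check X^a_t=W1_{\{|W|>a\}}*\mu_t-W1_{\{|W|>a\}}*\nu_t,\tag{1}$$

is defined path by path, and it tends to $X_t$ in probability as $a\downarrow0$. Does it converge almost surely?

For a Lévy process it does, by the Lévy–Itô theorem ([10], Theorem 19.2), because $a\rightsquigarrow\check X^a_t$ has independent increments. In general the increments are only orthogonal, and we shall see that the answer is negative even for $\int H\,dL$ with $H$ continuous and close to 1. An example is the Lévy measure $\sum_k k2^k(\delta_{2^{-k}}+\delta_{-2^{-k}})$. Here the compensating term in (1) vanishes, so the jumps of the integral, added in decreasing order of modulus, form a divergent series.

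Our main result, Theorem 2.3, identifies the Lévy measures for which the sums (1) can be made unbounded. It assumes a moment condition which holds whenever the Blumenthal–Getoor index is less than 2. For $\alpha$-semistable processes, the sums are bounded for all locally bounded $H$ exactly when the tail of the Lévy measure has modulus of continuity $O(|\log\delta|^{1-\alpha})$ over one period. The proof rests on a maximal inequality over thresholds in which the terms of the entropy integral are added in $\ell^2$ instead of $\ell^1$.

We have not found this question in the literature, but several works are related. Černý and Ruf [1] sum uncompensated jumps along stopping times, in the semimartingale topology, and large atoms of the jump kernel play a role there too. Ordering by size anticipates the future. It is closer to the decreasing rearrangement of Fourier series (Körner [4]) and to rearranged Haar series (Nikishin and Ul'yanov [6]). Karagulyan [3] proved the sharp factor $\sqrt{\log n}$ for the maximum of $n$ nested subsums of a martingale difference sequence, whereas (1) involves a continuum of subsums. Our lower bounds use the bisection argument known from online learning of thresholds (Littlestone [5]). Rakhlin, Sridharan and Tewari [9] observed that a little uniform noise defeats that argument. Here the Lévy measure acts as the noise, and the problem is to find how diffuse it must be.

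The statements are collected in Section 2, and the Appendix contains the proofs.

## 2. Results.

We use the notation of [2] for random measures, and write $\lesssim$ for an inequality up to a universal factor. Put $S_k=(2^{-k-1},2^{-k}]$. A *dyadic interval of order* $m$ has the form $[i2^{-m},(i+1)2^{-m})$. The $r$th iterates of $y\mapsto2^y$ and $y\mapsto\log_2(2\vee y)$ are denoted by $\exp_{(r)}$ and $\log_{(r)}$.

We first recall the framework of [8]. Fix a finite stopping time $\tau$ and a countable class $\mathcal W=\{W^\psi:\psi\in\Psi\}$ of predictable functions. Put $\overline W=\sup_\psi|W^\psi|$, assume that $(\overline W^2\wedge\overline W)*\nu$ is locally integrable, and set $X^\psi=W^\psi*(\mu-\nu)$.

Let $\Pi(\varepsilon)$, $0<\varepsilon\le\Delta_\Pi\in\mathbb Q$, be partitions of $\Psi$ into $N_\Pi(\varepsilon)$ cells, some possibly empty. We require that $N_\Pi$ be nonincreasing, with $N_\Pi(\Delta_\Pi)=1$ and $N_\Pi(0+)=\infty$, and that any two distinct points lie in different cells for all small $\varepsilon$. The *quadratic modulus* is

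$$\|\mathcal W\|_{\Pi,\tau}=\sup_{\varepsilon\in(0,\Delta_\Pi]\cap\mathbb Q}\ \max_{\Psi'\in\Pi(\varepsilon)}\frac1\varepsilon\Big(\sup_{\psi,\phi\in\Psi'}|W^\psi-W^\phi|^2*\nu_\tau\Big)^{1/2},$$

where the inner supremum is taken before integration. Theorem 2.5(ii) of [8] states that, for $K,K'>0$,

$$E\sup_{t\le\tau}\sup_{\psi,\phi}|X^\psi_t-X^\phi_t|\,1_{\{\|\mathcal W\|_{\Pi,\tau}\le K,\ \overline W^2*\nu_\tau\le K'\}}\lesssim K\int_0^{\Delta_\Pi}\!\sqrt{\log(1+N_\Pi(\varepsilon))}\,d\varepsilon+\frac{K'}{\Delta_\Pi K}.\tag{2}$$

Define $\check X^{a,\psi}$ as in (1), with the integrand $W^\psi1_{\{\overline W>a\}}$, and put $X^{a,\psi}=X^\psi-\check X^{a,\psi}$. Outside one null set these processes are defined for all $a>0$, and they are right-continuous in $a$.

If only the number of jumps is known, the boundary lies at the activity of the Cauchy process.

**THEOREM 2.1.** *Let* $\Gamma=\{\lim_{a\downarrow0}a\,1_{\{\overline W>a\}}*\nu_\tau=0\}$.

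(i) *Suppose that* $\|\mathcal W\|_{\Pi,\tau}<\infty$ *almost surely and* $\int_0^{\Delta_\Pi}\sqrt{\log N_\Pi(\varepsilon)}\,d\varepsilon<\infty$, *which is no restriction for a single function. Then* $\sup_{t\le\tau}\sup_\psi|X^{a,\psi}_t|\to0$ *as* $a\downarrow0$, *almost surely on* $\Gamma$.

(ii) *Suppose that* $\nu(\{t\}\times\cdot)=0$ *for all* $t$. *Then there is a predictable* $W$ *with* $0\le W\le\overline W$ *whose sums* (1) *at time* $\tau$ *have no finite limit as* $a\downarrow0$, *almost surely outside* $\Gamma$.

Under the assumption of (ii), therefore, $P(\Gamma)=1$ is necessary and sufficient for (1) to converge almost surely for every predictable $W$ with $|W|\le\overline W$.

The integrand in (ii) changes the jump sizes freely, while an ordinary stochastic integral can only multiply them all by one factor. To treat this case, let $\mu$ be a Poisson random measure relative to the given filtration, with $\nu(dt,dx)=dt\,F(dx)$. We assume that $F$ is carried by $\{0<|x|\le1\}$ and that $\int x^2F(dx)<\infty$. Let $L=x*(\mu-\nu)$. For a locally bounded predictable process $H$ we take $W=H_tx$ in (1), so that $X=\int H\,dL$.

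**DEFINITION 2.2.** The *depth* of $x\ne0$ is $-\log_2|x|$, and $G$ is the image of $F$ under this map. For $k,m\ge0$, let $q(k,m)$ be the largest $G$-measure of a dyadic subinterval of $[k,k+1)$ of order $m$. The *Dini sums* of $F$ are

$$D_k=4^{-k}\sum_{m=1}^{2^k}q(k,m).$$

For example, $F=\sum_kn_k\delta_{2^{-k}}$ has $D_k=2^{-k}n_k$. If $F$ has a density $O(|x|^{-1-\alpha})$ with $\alpha<2$, then $D_k=O(2^{(\alpha-2)k})$.

*Condition* M. For some $r\ge1$, $\int x^2\log_{(r)}(1/|x|)\,F(dx)<\infty$.

**THEOREM 2.3.** (i) *Under Condition* M, $\sup_kD_k<\infty$ *if and only if* $\sup_{a>0}\sup_{t\le1}|\check X^a_t|<\infty$ *almost surely for every locally bounded predictable* $H$.

(ii) *Under Condition* M, $D_k\to0$ *if and only if*

$$\lim_{\delta\downarrow0}\ \sup_{|H|\le1}P\Big(\sup_{a\le\delta}\sup_{t\le1}|X_t-\check X^a_t|>\varepsilon\Big)=0\qquad\forall\varepsilon>0.\tag{3}$$

*In this case* $\sup_{t\le1}|X_t-\check X^a_t|\to0$ *almost surely for every locally bounded predictable* $H$.

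(iii) *Suppose that* $\sup_kD_k=\infty$, *with or without Condition* M. *Then for every* $\eta>0$ *there is a continuous adapted* $H$ *with* $|H-1|\le\eta$ *such that* $\limsup_{a\downarrow0}|\check X^a_1|=\infty$ *almost surely.*

REMARK. If Condition M holds and $0<\limsup_kD_k<\infty$, the sums are bounded and (3) fails. We do not determine in this borderline case whether they converge for each individual $H$.

**COROLLARY 2.4.** *Let* $F$ *be the restriction to* $[-1,1]$ *of a Lévy measure* $F_0$ *with* $F_0(cB)=c^{-\alpha}F_0(B)$ *for all Borel sets* $B$, *where* $c>1$ *and* $0<\alpha<2$ *are fixed. Put* $\omega(\delta)=\sup_{1\le b\le c}F_0(b\le|x|\le b+\delta)$. *The boundedness in Theorem* 2.3(i) *holds if and only if* $\omega(\delta)=O(|\log\delta|^{1-\alpha})$ *as* $\delta\downarrow0$, *and* (3) *holds if and only if* $\omega(\delta)=o(|\log\delta|^{1-\alpha})$.

The positive assertions of Theorem 2.3 come from the next inequality, in which $\mu$ is again an arbitrary integer-valued random measure.

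**THEOREM 2.5.** *Let* $W$ *and* $U$ *be predictable functions with* $|W|\in\{0\}\cup[b/2,b]$ *and* $U\in[0,1)$, *and put* $\Lambda_t(B)=W^21_{\{U\in B\}}*\nu_t$. *Let* $p\le M$ *be powers of* 2 *with* $M\le\exp_{(r)}(p)$, *where* $p,r\ge1$. *Suppose that there are constants* $w_0\ge\dots\ge w_M$ *such that*

$$\Lambda_t(I)-\Lambda_s(I)\le w_m(t-s),\qquad0\le s\le t\le1,$$

*for every dyadic* $I\subset[0,1)$ *of order* $m\le M$. *Then, outside an event of probability* $\lesssim e^{-p}$,

$$\sup_{t\le1}\sup_{v\in[0,1]}|W1_{\{U<v\}}*(\mu-\nu)_t|\lesssim\sqrt{pw_0}+\Big(r\sum_{m=1}^Mw_m\Big)^{1/2}+bM+\frac{w_M}b.$$

Ordinary chaining gives $\sum\sqrt{mw_m}$, over the powers of 2, in place of the second term. The theorem replaces this by $(r\sum mw_m)^{1/2}$, and Condition M serves to keep $r$ bounded. Although it involves an arbitrarily iterated logarithm, that condition cannot be dropped.

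**THEOREM 2.6.** *There are a symmetric, absolutely continuous* $F$ *with* $D_k\to0$ *and a predictable* $H$ *with values in* $[1/2,1]$ *such that* $\limsup_{a\downarrow0}|\check X^a_1|=\infty$ *almost surely.*

## APPENDIX: PROOFS

We start with the levels $a=2^{-k}$.

**LEMMA A.1.** *Assume the hypotheses of Theorem* 2.1(i), *and let* $g_k>0$ *be summable constants. Let* $\Omega_K$ *be the event that* $\|\mathcal W\|_{\Pi,\tau}\le K$ *and* $\overline W^21_{\{\overline W\in S_k\}}*\nu_\tau\le K^2g_k$ *for all* $k\ge0$. *Then, for large* $n$,

$$E\sup_{k\ge n}\sup_{t\le\tau}\sup_\psi|X_t^{2^{-k},\psi}|1_{\Omega_K}\le Kc_n,$$

*where* $c_n\to0$ *depends only on* $N_\Pi$ *and* $(g_k)$.

PROOF. Put $\gamma_k=\sum_{j\ge k}g_j$ and $\gamma_\infty=0$, and take a rational $\Delta\in(\sqrt{\gamma_n},2\sqrt{\gamma_n}]$. Consider the class $W^\psi1_{\{\overline W\le2^{-k}\}}$, where $\psi\in\Psi$ and $n\le k\le\infty$. It contains 0, and the square of its envelope has $\nu$-integral at most $K^2\Delta^2$ on $\Omega_K$.

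For $\varepsilon=\Delta$ use the trivial partition. For $\varepsilon<\Delta$, classify $(\psi,k)$ by the cell of $\psi$ in $\Pi(\varepsilon)$ and by $\lfloor\gamma_k/\varepsilon^2\rfloor$. These partitions eventually separate points. The oscillation over a cell is at most the oscillation in $\psi$ plus $\overline W1_{\{2^{-k''}<\overline W\le2^{-k'}\}}$, where $\gamma_{k'}-\gamma_{k''}\le\varepsilon^2$. Hence the quadratic modulus is at most $2K$ on $\Omega_K$. By (2), we may take for $c_n$ a multiple of

$$\int_0^\Delta\sqrt{\log\{1+N_\Pi(\varepsilon)(1+\Delta^2/\varepsilon^2)\}}\,d\varepsilon+\Delta.\qquad\square$$

PROOF OF THEOREM 2.1. Put $N^k=1_{\{\overline W\in S_k\}}*\mu$ and $\Lambda^k=1_{\{\overline W\in S_k\}}*\nu$. Summation of a geometric series shows that $\Gamma=\{2^{-k}\Lambda^k_\tau\to0\}$.

For $y>0$ let $T=\tau\wedge\inf\{t:\Lambda^k_t\ge2y\}$. The jumps of $\Lambda^k$ are at most 1, so $P(|N^k_T-\Lambda^k_T|\ge y)\le(2y+1)/y^2$. Outside this event, $\Lambda^k_\tau<2y$ implies $N^k_\tau<3y$, and $\Lambda^k_\tau\ge2y$ implies $N^k_\tau>y$. Taking $y=\varepsilon2^k$ and using the Borel–Cantelli lemma, we obtain

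$$\Gamma=\{2^{-k}N^k_\tau\to0\}\qquad\text{almost surely.}\tag{4}$$

(i) With $g_k=2^{-k}$, almost every point of $\Gamma$ lies in some $\Omega_K$. Lemma A.1 thus gives almost sure convergence on $\Gamma$ along $a=2^{-k}$. For $a\in S_k$ and $t\le\tau$,

$$|\check X^{a,\psi}_t-\check X_t^{2^{-k},\psi}|\le2^{-k}(N^k_\tau+\Lambda^k_\tau),$$

which tends to 0 on $\Gamma$ by (4).

(ii) Fix $k\ge0$. Since $\Lambda^k$ is continuous, the times $T_i=\tau\wedge\inf\{t:\Lambda^k_t\ge i/2\}$ divide $(0,\tau]$ into finitely many steps, on each of which $\Lambda^k$ grows by at most $1/2$. Start with the interval $(1/2,1)$. During a step, let $\ell^k_t$ be the midpoint of the current interval. At the end of the step keep the open lower half if $N^k$ has jumped during it, and the open upper half otherwise. Put $\ell^k=0$ outside $(0,\tau]$. Then

$$W=\sum_{k\ge0}2^{-k-1}\ell^k_t1_{\{\overline W\in S_k\}}$$

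is predictable, and $0\le W\le\overline W$.

If $\ell^*$ lies in the last interval, then $\ell^k>\ell^*$ precisely on the steps that contain a jump of $N^k$. On such a step the increment of $N^k-\Lambda^k$ is at least half that of $N^k$. For $a=2^{-k-1}\ell^*$ it follows that

$$\check X^a_\tau-\check X_\tau^{2^{-k-1}}\ge2^{-k-3}N^k_\tau.$$

By (4), the Cauchy criterion fails almost surely outside $\Gamma$. $\square$

PROOF OF THEOREM 2.5. We may assume $w_0>0$. The martingale $Z(B)=W1_{\{U\in B\}}*(\mu-\nu)$ is defined pathwise. Its jumps are at most $b$, and its predictable quadratic variation is the continuous process $\Lambda(B)$. For a martingale $Z$ starting at 0 with jumps bounded by $b$, Bernstein's inequality ([11], Lemma 2.1) gives

$$P\Big(\sup_{t\le1}|Z_t|>2\sqrt{\sigma x}+2bx,\ \langle Z\rangle_1\le\sigma\Big)\le2e^{-x},\qquad\sigma\ge0,\ x>0.\tag{5}$$

If $Z$ vanishes up to a stopping time $T$, conditioning on $\{T<1\}$ improves the right-hand side to $2e^{-x}P(T<1)$.

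For $v<1$, let $I_m(v)$ be the dyadic interval of order $m$ containing $v$, and $v_m$ its left endpoint. Then

$$[0,v)=[0,v_p)\ \cup\bigcup_{m=p,2p,\dots,M/2}[v_m,v_{2m})\ \cup\ [v_M,v).$$

*The two ends.* Apply (5) with $x=2p$ to the sets $[0,v_p)$ and $[0,1)$. Outside probability $\lesssim e^{-p}$, they all contribute $\lesssim\sqrt{pw_0}+bp$. Next, let $I=I_M(v)$. Since $|W|\le2W^2/b$,

$$|Z([v_M,v))_t|\le|W|1_{\{U\in I\}}*(\mu-\nu)_1+4w_M/b.$$

By (5) with $x=2M$, outside probability $\lesssim e^{-M}$ this is $\lesssim\sqrt{Mw_M}+bM+w_M/b\lesssim bM+w_M/b$ for all $I$.

*The links.* Group the remaining values of $m$ into blocks $n\le m<2^n$, where $n=\exp_{(i)}(p)$ and $0\le i<r$. Fix a block, which contains at most $n$ values of $m$. Put

$$\theta=4^{-n}w_0,\qquad T(I)=1\wedge\inf\{t:\Lambda_t(I)\ge\theta\}.$$

For $J$ of order $2m$, let $J^*\supset J$ be the interval of order $m$, and let $B(J)$ be the part of $J^*$ to the left of $J$. Thus $[v_m,v_{2m})=B(I_{2m}(v))$ and $T(J^*)\le T(J)$. Write $Z(B(J))=Z'(J)+Z''(J)$, where $Z'(J)$ is $Z(B(J))$ stopped at $T(J)$. The first part has a small variance, and the second is nonzero for only a few $J$.

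For the first part,

$$\langle Z'(J)\rangle_1\le\sigma(J):=\theta+w_m\{T(J)-T(J^*)\}\in[\theta,2^{2n+1}\theta].$$

Use (5) with $x=4m$ for all $4^m$ intervals $J$ and all $\sigma=2^i\theta$, $0\le i\le2n+1$. Outside probability $\lesssim e^{-m}$,

$$\sup_t|Z'(J)_t|\lesssim\sqrt{m\sigma(J)}+bm\qquad\text{for all }J\text{ of order }2m.$$

For the second part, at most $w_0/\theta=4^n$ intervals of a given order have $T(J)<1$, so $\sum_JP(T(J)<1)\le4^n$. Use the improved form of (5) with $x=4n$. Outside probability $2n4^ne^{-4n}\lesssim e^{-n}$,

$$\sup_t|Z''(J)_t|\lesssim\sqrt{nw_m}+bn\qquad\text{for all }m\text{ in the block and all }J.$$

For each $v$, the nonnegative differences $T(I_{2m}(v))-T(I_m(v))$ have sum at most 1 over the block. Also $\sum_mn/m\le2$. By the Cauchy–Schwarz inequality, the block contributes

$$\lesssim2^{-n/2}\sqrt{w_0}+\Big(\sum_mmw_m\Big)^{1/2}+b\sum_mm.$$

Add the blocks, using the Cauchy–Schwarz inequality once more. By monotonicity, the sum of $mw_m$ over the powers of 2 up to $M$ is at most $2\sum_{m=1}^Mw_m$. The exceptional probabilities add up to $\lesssim e^{-p}$. $\square$

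PROOF OF THEOREM 2.3: UPPER BOUNDS. By stopping and scaling we may assume $|H|\le1$. Multiplication by $H_t\ne0$ increases all depths by the same amount, and a translate of a dyadic interval is covered by two dyadic intervals of the same order. Hence $W1_{\{|W|\in S_k\}}$, with $U$ the fractional part of the depth of $W$, satisfies the hypothesis of Theorem 2.5 with $b=2^{-k}$ and

$$w_m=w_{k,m}:=2\cdot4^{-k}\sum_{j=0}^kq(j,m).$$

As $q(j,m)$ is nonincreasing in $m$,

$$\sum_{m=1}^{2^k}w_{k,m}\le\tilde D_k:=2\sum_{j=0}^k2^{j-k}D_j.$$

The sequence $\tilde D_k$ is bounded if $D_k$ is, and tends to 0 if $D_k$ does.

Put $g_k=w_{k,0}+2^{-k}$. Since $4^{-j}q(j,0)\le4\int_{|x|\in S_j}x^2F(dx)$, the sequence $g_k$ is summable. Splitting the sum at $j=k/2$ and using Condition M gives $g_k=O(1/\log_{(r)}(2^{k/2}))$. Let $p_k$ be the largest power of 2 not exceeding $g_k^{-1/2}$. For large $k$ we then have $1\le p_k\le2^{k/2}$ and $2^{p_k}\ge\log_{(r)}(2^{k/2})$, so that $\exp_{(r+2)}(p_k)\ge2^k$.

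Fix $n\ge0$, and for large $k$ apply Theorem 2.5 with $p=p_k$ and $M=2^{k-n}$. Note that $w_{k,M}\le\tilde D_k/M$. Outside probability $\lesssim e^{-p_k}\lesssim g_k$,

$$\sup_{a\in S_k}\sup_{t\le1}|\check X^a_t-\check X^{2^{-k}}_t|\lesssim g_k^{1/4}+\sqrt{(r+2)\tilde D_k}+2^{-n}+2^n\tilde D_k.\tag{6}$$

Lemma A.1, with $K=1$, controls the levels $2^{-k}$. None of these bounds depends on $H$.

If $D_k$ is bounded, take $n=0$ and use the Borel–Cantelli lemma. The sums (1) are always bounded over $a\ge\delta$ for each $\delta>0$, so the boundedness in (i) follows. If $D_k\to0$, take first $n$ and then $k$ large in (6). This proves (3). Almost sure convergence follows because the supremum in (3) is monotone in $\delta$. $\square$

The lower bounds need two preparations. First, let $\xi$ be a compensated compound Poisson variable whose jumps have moduli in $[b/2,b]$ and mean number $y\ge1$. Then $E\xi^2\ge b^2y/4$ and $E\xi^4\le4b^4y^2$, so Hölder's inequality gives

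$$E\xi^+=\tfrac12E|\xi|\ge\frac{(E\xi^2)^{3/2}}{2(E\xi^4)^{1/2}}\ge\frac{b\sqrt y}{32}.\tag{7}$$

Consequently $E\xi^+\ge b(\sqrt y-1)/32$ for every $y\ge0$.

Second, call $H$ *elementary* on $(s,s']$ if there is a finite deterministic grid such that the path of $H$ on each grid interval is known at the left endpoint of that interval.

**LEMMA A.2.** *Suppose that for all* $0\le s<s'<1$ *and* $\lambda>1$ *we are given an elementary* $H$ *on* $(s,s']$ *with* $|H|\le2$, *and* $\mathcal F_{s'}$*-measurable levels* $A,A'>0$, *such that the increment of* $\check X^A-\check X^{A'}$ *over* $(s,s']$ *exceeds* $\lambda$ *with probability at least* $1-1/\lambda$. *Then some concatenation of these processes over the intervals* $(t_{j-1},t_j]$, $t_j=1-2^{-j}$, *satisfies* $\limsup_{a\downarrow0}|\check X^a_1|=\infty$ *almost surely.*

PROOF. Suppose that $H$ has been chosen up to $t_{j-1}$. Given the past, the increment of $\check X^a$ over one grid interval is, as a process in $a$, centered and $L^2$-bounded with independent increments. Doob's inequality therefore shows that $B=\sup_a|\check X^a_{t_{j-1}}|$ is almost surely finite.

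Choose $\lambda\ge4j$ with $P(B>\lambda/4)\le1/j$, and use the corresponding $H,A,A'$ on $(t_{j-1},t_j]$. However $H$ is continued, the increment of $\check X^A-\check X^{A'}$ over $(t_j,1]$ has a predictable integrand, and its second moment is at most $4\int x^2F(dx)$. Thus $\check X^A_1-\check X^{A'}_1\ge j$ with probability $1-O(1/j)$. Hence $\sup_a|\check X^a_1|=\infty$ almost surely, and this can only happen as $a\downarrow0$. $\square$

PROOF OF THEOREM 2.3: LOWER BOUNDS. Fix $(s,s']\subset(0,1]$, an integer $n\ge0$ and $\beta\in\{1,\frac12,\frac14,\dots\}$. Let $k$ be large with $D_k>0$, and put $M=\beta2^k$.

For a dyadic $I_0\subset[k,k+1)$ of order $2n$, let $J_i\subset I_0$ be a dyadic interval of order $2n+2i$ with maximal mass $q_i=G(J_i)$. The inequality $q(k,m)\le2q(k,m+1)$ yields

$$\beta4^kD_k\le\sum_{m=1}^Mq(k,m)\le3\cdot4^n\sum_{i=1}^Mq(k,2n+2i).$$

So one of the $4^n$ choices of $I_0$ has

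$$Q:=\sum_{i=1}^Mq_i\ge\frac{\beta4^kD_k}{3\cdot16^n}.$$

Fix this choice, and divide $(s,s']$ into $M$ steps of lengths $(s'-s)q_i/Q$.

At the start of step $i$ we have a dyadic interval $I_{i-1}\subset I_0$ of order $2n+2i-2$. Choose $h_i$ so that $J_i+h_i$ is the second quarter of $I_{i-1}$. Let $H=2^{-h_i}$ on the middle third of the step, and join this value linearly to 1 at both ends of the step. Since $|h_i|\le4^{-n}$, we have $H\in[1/2,2]$ and $|H-1|\le4^{-n}$. Let $\xi_i$ be the compensated sum of the jumps of $L$ with depth in $J_i$ during the middle third. Take for $I_i$ the last quarter of $I_{i-1}$ if $\xi_i>0$, and the first quarter otherwise.

Let $V$ be the left endpoint of $I_M$, and put $A=2^{-V}$ and $A'=2^{-k}$. The process $\check X^A-\check X^{A'}$ collects the jumps of $X$ with depth in $[k,V)$. This interval contains $J_i+h_i$ if $\xi_i>0$, and is disjoint from it otherwise. The increment over $(s,s']$ is therefore

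$$\sum_{i=1}^M2^{-h_i}\xi_i^++Y,$$

where $Y$ is an integral over the complement of the deterministic time–space set that defines the $\xi_i$.

The restriction of $\mu$ to that complement is independent of $(\xi_i)$, while $H$ and $V$ are functions of $(\xi_i)$. Hence $EY^2\le4\sigma_k^2$, where $\sigma_k^2=\int_{|x|\le2^{1-k}}x^2F(dx)\to0$. The $\xi_i$ are independent, so $\sum\xi_i^+$ has variance at most $\sigma_k^2$. The mean number of jumps in $\xi_i$ is $y_i=(s'-s)q_i^2/(3Q)$, and $\sum\sqrt{y_i}=\sqrt{(s'-s)Q/3}$. By the consequence of (7), the increment is at least

$$\frac1{64}\Big(\frac{\sqrt{(s'-s)\beta D_k}}{3\cdot4^n}-\beta\Big)-o_P(1),\qquad k\to\infty.\tag{8}$$

If $D_k$ is unbounded, take $\beta=1$ and $4^{-n}\le\eta(1-s')$. By (8), Lemma A.2 applies. The resulting $H$, set equal to 1 at time 0 and from time 1 on, is continuous. This proves (iii) and the remaining implication in (i).

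If $\limsup D_k>0$, take $(s,s']=(0,1]$, $n=0$ and $\beta$ small. The deterministic term in (8) then exceeds a positive constant along a subsequence, so the integrands $H/2$ violate (3). This completes (ii). $\square$

PROOF OF COROLLARY 2.4. Condition M holds because $\alpha<2$. Fix an integer $n\ge2\log_2c+2$. By scaling, $\sum_{j=k}^{k+n}q(j,m)$ is comparable to $2^{\alpha k}\omega(2^{-m})$, uniformly in $k$ and $m$. Hence $\sum_{j=k}^{k+n}D_j$ is comparable to

$$M^{\alpha-2}\sum_{m=1}^M\omega(2^{-m}),\qquad M=2^k.$$

This is at least $M^{\alpha-1}\omega(2^{-M})$, which gives the necessity of both conditions on $\omega$. Their sufficiency follows because $\sum_{m\le M}m^{1-\alpha}$ is of order $M^{2-\alpha}\to\infty$. $\square$

PROOF OF THEOREM 2.6. The preceding construction performs one bisection at a time. We now build a measure for which a single $H$ performs many at once, on different scales.

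*Step* 1. *Combs.* Fix an integer $R\ge1$ and $\kappa\in(0,1]$. Define

$$M_0=0,\qquad m_l=4^{M_{l-1}},\qquad M_l=M_{l-1}+m_l,\qquad\delta_l=\tfrac124^{-M_l},$$

$$l_0=0,\qquad K_g=4^{M_{l_{g-1}}},\qquad l_g=l_{g-1}+K_g.$$

*Comb* $l$ consists of the $8m_l$ disjoint *teeth* $[y,y+\delta_l)$, where $y\in\frac12\delta_{l-1}\mathbb Z\cap[-1,1)$. *Generation* $g$, $1\le g\le R$, consists of the $K_g$ combs with $l_{g-1}<l\le l_g$. Spread the mass $z_l=\kappa/(RK_gm_l)$ uniformly over each tooth of such a comb, and let $G_0$ be the sum of these measures over all generations. It is carried by $[-1,1)$.

Comb $l$ gives a dyadic interval of order $m$ a mass of at most $z_l\min\{4m_l2^{-m}+2,\ 2^{-m}/\delta_l\}$. Since $\log_2(1/\delta_l)\le5m_l$, these bounds have sum $\lesssim z_lm_l$ over $m\ge0$. Hence

$$\sum_{m\ge0}\ \max_{I\text{ of order }m}G_0(I)\lesssim\sum_lz_lm_l=\kappa.\tag{9}$$

The combs can be aimed independently, in the following sense. Given *targets* $[u_l,u_l')\subset[0,1)$ of length at least $2\delta_l$, there is one $h\in[0,1/2]$ such that every comb $l$ has a tooth whose translate by $h$ lies in its target. To see this, suppose that all $h\in[c,c+\delta_{l-1}]\subset[0,1/2]$ work for the first $l-1$ combs; for $l=1$ take $c=0$. Some tooth $[y,y+\delta_l)$ has $u_l-y\in[c,c+\delta_{l-1}/2)$. All $h$ in the subinterval $[u_l-y,u_l-y+\delta_l]$ then work for the first $l$ combs.

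The density of $G_0$ is constant on each dyadic interval of length $\delta_{l_R}$. Split every such interval among the teeth covering it, in proportion to their contributions. This shrinks the teeth to pairwise disjoint sets, each tooth of comb $l$ having $G_0$-mass $z_l$. From now on "tooth" means the smaller set.

*Step* 2. *The integrand.* Suppose that $F$ is symmetric and that $G=4^kG_0(\cdot-k)$ on $[k-1,k+1)$. Fix a time interval $(s,s']\subset(0,1]$ of length $t$. All generations act on it simultaneously, as follows.

Generation $g$ divides $[0,1)$ into $K_g$ equal *cells*, and $(s,s']$ into $2K_g$ equal *slots*. Each cell has a current interval, initially the cell itself. The $j$th comb of the generation serves the $c$th cell during slot $j+c$. Thus a comb serves at most one cell at a time, and each cell is served by all the combs of its generation in increasing order.

When comb $l$ serves a cell, it divides the slot into $m_l$ equal steps. During a step its target is the second quarter of the cell's current interval. An idle comb has target $[0,1)$. On each interval of the grid formed by all slot and step endpoints, select $h$ and one tooth of each comb by a fixed rule as in Step 1, and put $H=2^{-h}$.

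At the end of a step, let $\zeta$ be the sum of the signs of those jumps of $L$ during the step whose depth minus $k$ lay in the comb's selected tooth. Replace the current interval by its last quarter if $\zeta>0$, and by its first quarter otherwise. Comb $l$ thereby reduces the length from $4^{-M_{l-1}}$ to $4^{-M_l}$, so its targets do have length at least $2\delta_l$. The process $H$ is elementary and takes values in $[1/2,1]$.

The final interval of a cell of generation $g<R$ is a cell of generation $g+1$. Starting from the only cell of generation 1, we obtain one cell of each generation. Call the steps which serve these cells *winning*, and number them so that the $i$th has a target of length $4^{-i}$. Let $V$ be the left endpoint of the last final interval, and put $A=2^{-k-V}$ and $A'=2^{-k}$.

*Step* 3. *The gain.* For every grid interval and every tooth, form an *entry* which records the corresponding jumps of $L$ by time, sign and $G_0$-quantile within the tooth. The other jumps in a grid interval form one more entry. The entries are independent, and those of one comb in one grid interval are identically distributed.

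In each grid interval and each comb, exchange the label of the selected tooth with that of the first tooth. The selection depends only on the past, so the relabeled array has the same law. Moreover, $h$ and the selections on a grid interval are functions of the relabeled entries of earlier grid intervals.

Let $\zeta_i$ be the sum of signs in the $i$th winning step, and let $\mathcal G_i$ be generated by the entries used for $\zeta_1,\dots,\zeta_i$. Which entries are used for $\zeta_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$, and no entry is used twice. Hence, given $\mathcal G_i$, the unused entries are independent and have their original laws.

The comb $l$, the generation $g$ and the duration of the $i$th winning step are deterministic. It follows that the $\zeta_i$ are independent symmetric compound Poisson variables with mean numbers of jumps $4^k\rho_i^2$, where

$$\rho_i=\Big(\frac{z_lt}{2K_gm_l}\Big)^{1/2}=\frac1{K_gm_l}\sqrt{\frac{\kappa t}{2R}},\qquad\sum_i\rho_i=\sqrt{\kappa tR/2},\qquad\sum_i\rho_i^2\le1.$$

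By symmetry, the increment of $\check X^A-\check X^{A'}$ over $(s,s']$ is the plain sum of the jumps of $X$ with depth in $[k,k+V)$. The jumps counted in $\zeta_i$ are included exactly when $\zeta_i>0$. If $u^{(i)}$ is the left endpoint of their target, their sum is $2^{-k-u^{(i)}}\zeta_i+e_i$, where each jump contributes at most $2^{-k}4^{-i}$ in modulus to $e_i$.

Given $\mathcal G_{i-1}$, the contributions of successive grid intervals to $e_i$ are martingale differences, because the signs are symmetric. Thus $Ee_i^2\le16^{-i}\rho_i^2$. In the same way, given the last $\mathcal G_i$, which determines $V$, the contributions of the unused entries to the increment are martingale differences. Their sum $Y$ satisfies $EY^2\le\int x^2F(dx)$.

The increment is therefore at least $2^{-k-1}\sum_i\zeta_i^+-\sum_i|e_i|-|Y|$, and the first term has variance at most 1. If $4^k\rho_i^2\ge1$ for all $i$, then (7) shows that the increment is at least

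$$\tfrac1{64}\sqrt{\kappa tR/2}-Y',\qquad\text{where }E|Y'|\le2+\Big(\int x^2F(dx)\Big)^{1/2}.\tag{10}$$

*Step* 4. *The measure.* For $j\ge1$, let $G_0^{(j)}$ be the measure of Step 1 with $\kappa=2^{-j}$ and $R=4^j$. Put $k_0=0$, and choose $k_j\ge k_{j-1}+2$ so large that $4^{k_j}\rho_i^2\ge1$ for all $i$ whenever $t\ge1/j$. Let $F$ be the symmetric measure with

$$G=\sum_{j\ge1}4^{k_j}G_0^{(j)}(\cdot-k_j).$$

It is absolutely continuous, and (9) gives both $\int x^2F(dx)<\infty$ and $D_k\to0$. On any fixed time interval, (10) holds for all large $j$, and $\kappa tR=2^jt\to\infty$. Lemma A.2 completes the proof. $\square$
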